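# SEMIDEFINITE REPRESENTATIONS OF POLYNOMIALS POSITIVE ON MANY ARCS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positivity of a trigonometric polynomial of degree $n$ on one arc of the unit circle is described exactly by two semidefinite blocks of total order $2n+1$. For a general union of $m$ arcs, the known descriptions grow at least linearly with $m$. We show that, if the gaps between the arcs have length at least $\delta\in(0,1]$, then the cone of positive polynomials and its dual have exact semidefinite representations of order at most $m^{1/4}(n+1+\ln(1/\delta))^C$, where $C$ is an absolute constant. The arcs are otherwise arbitrary and may be single points. The exponent $1/4$ is optimal. The constant $C$ is large, so the result improves on the linear bounds when $m$ exceeds a fixed power of $n+1+\ln(1/\delta)$.

**Keywords:** positive polynomials, trigonometric polynomials, semidefinite representations, extension complexity, filter design.

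## 1 OPTIMIZATION OVER POLYNOMIALS POSITIVE ON A UNION OF ARCS

Let $\Delta$ be the unit circle, parametrized by the angle $\omega$. For $n\ge1$ put
$$\pi_n(\omega)=(1,\cos\omega,\sin\omega,\dots,\cos n\omega,\sin n\omega),\qquad p(\omega)=\langle p,\pi_n(\omega)\rangle .$$
As in [8], "positive" means nonnegative. Let $\Gamma\subsetneq\Delta$ be a union of $m\ge1$ disjoint closed arcs, where a single point counts as an arc. The components of $\Delta\setminus\Gamma$ are its *gaps*. We study the cone
$$K_n(\Gamma)=\{p\in\mathbb R^{2n+1}: p(\omega)\ge0,\ \forall\omega\in\Gamma\}.$$
A linear optimization problem over this cone becomes a semidefinite program once the cone is written in the following form. Here $\mathcal S^r$ is the space of real symmetric $r\times r$ matrices.

**Definition 1.** A *representation of order $r$* of a cone $K\subset\mathbb R^k$ is a linear subspace $\mathcal L\subset\mathbb R^k\times\mathcal S^r$ such that $K=\{p:\exists\,Y\succeq0,\ (p,Y)\in\mathcal L\}$.

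The orders of several blocks add up, and a Hermitian block can be made real by doubling its order.

Building on Nesterov [15], Genin, Hachez, Nesterov and Van Dooren [8, Theorems 5 and 7] represented the cone of one arc, and its dual, by two blocks of orders $n+1$ and $n$. Applying their result to each arc gives order $O(mn)$. The multiple-interval Kalman–Yakubovich–Popov lemma of Pipeleers, Iwasaki and Hara [16] reduces this to $O(n+m)$. Jindal and Zalar [12] give operator-valued certificates on unions of arcs, with degree bounds.

Sublinear bounds are known for special finite sets. For the $m$-th roots of unity, with $n$ dividing $m$, Fawzi, Saunderson and Parrilo [6] obtain order $O(n\ln(m/n))$; see also [2]. For $n=1$ and any $m$ points, Kwan, Sauermann and Zhao [13] give a linear formulation of size $24\sqrt m$, following Shitov's work on polygons [17]. We know of no sublinear bound for general sets in general degree. Our main result is the following.

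**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1$, and let $\Gamma$ be a union of $m$ disjoint closed arcs whose gaps have length at least $\delta$. For every $n\ge1$, there are an integer*
$$r\le m^{1/4}\,\bigl(n+1+\ln(1/\delta)\bigr)^{C}$$
*and a linear subspace $\mathcal V\subset\mathbb R^{2n+1}\times\mathcal S^r$ such that*
$$K_n(\Gamma)=\{p:\exists\,Y\succeq0,\ (p,-Y)\in\mathcal V^\perp\},$$
$$K_n(\Gamma)^*=\{c:\exists\,W\succeq0,\ (c,W)\in\mathcal V\}.$$

Both equalities are exact. The parameter $\delta$ describes the set $\Gamma$ and is not an error tolerance.

The matching lower bound adapts the parameter count of Gouveia, Robinson and Thomas [10] and a standard argument on chains of faces [5].

**Theorem 3.** *If $\Gamma$ contains an arc of positive length, every representation of $K_n(\Gamma)$ has order at least $2n+1$. For almost every choice of the $2m$ endpoints of $\Gamma$, the order is also at least $(8m)^{1/4}$.*

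The sets whose gaps are all longer than $1/m$ have positive measure. Hence, for $\delta=1/m$ and $n=m^{o(1)}$, the least order in the worst case is $m^{1/4+o(1)}$.

The proof of Theorem 2 has two parts. The positions of the gaps are stored in tables, each of which can be consulted through a cone of order about $m^{1/4}$. A polynomial is then expanded into periodic copies of its local pieces, so that each term needs at most one consultation, although the polynomial may be negative on many gaps. The errors in this expansion are absorbed by its positive terms.

Several ingredients are borrowed. The passage from factorizations to representations is that of [9, 15]. Splitting an index into two halves is the source of the square-root bounds in [11, 13, 17]. We also use the standard hashing arguments of [4, 7] and the small semidefinite lift of the Euclidean ball (see [14]).

## 2 CONES OF POSITIVE FUNCTIONS

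**Definition 4.** Let $X$ be a set and let $Z:X\to\mathcal S^r$ take positive semidefinite values. The functions $x\mapsto\langle Y,Z(x)\rangle$, $Y\succeq0$, form a *function cone of order $r$* on $X$.

Any $r$ positive functions lie in a function cone of order $r$. Given two function cones $\mathcal C,\mathcal C'$, the map $Z\oplus Z'$ defines their sum $\mathcal C+\mathcal C'$, of order $r+r'$. The map $Z\otimes Z'$ defines a cone $\mathcal C\mathcal C'$ of order $rr'$, which contains all sums of products $ff'$ with $f\in\mathcal C$ and $f'\in\mathcal C'$.

We use two classical results; see [3, 15].

**Theorem 5 (Markov–Lukács).** *A polynomial of degree at most $d$ that is positive on $[a,b]$ equals $s_0+(t-a)(b-t)s_1$ if $d$ is even, and $(t-a)s_0+(b-t)s_1$ if $d$ is odd. Here $s_0,s_1$ are sums of squares, and each summand has degree at most $d$.*

Thus, for a fixed map $\phi:X\to[a,b]$, all functions $g\circ\phi$ with $\deg g\le d$ and $g\ge0$ on $[a,b]$ lie in one function cone of order $d+1$. The same holds with $\mathbb R$ in place of $[a,b]$, since $g$ is then a sum of squares.

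**Theorem 6 (A. Markov).** *If $\deg g\le d$ and $|g|\le\lambda$ on an interval of length $\rho$, then $|g'|\le2d^2\lambda/\rho$ on that interval.*

By Taylor's formula, it follows that for $x$ in the interval and $z\in\mathbb C$,
$$|g(z)|\le\lambda\exp(2d^2|z-x|/\rho).\tag{1}$$

Theorem 2 is a consequence of the next statement, proved in Section 3.

**Proposition 7.** *Let $d\ge2$, $L\ge1$, $m\ge1$ be integers and let $N=d+L$. Let $X\subset[0,1/2]$ be a union of at most $m+1$ closed intervals or points, at mutual distances greater than $2^{-L}$. Then there is a function cone on $X$, of order at most $m^{1/4}N^{O(1)}$, that contains every polynomial of degree at most $d$ positive on $X$.*

*Proof of Theorem 2.* Cover $\Delta$ by two half circles, each parametrized by $\omega=\omega_0+2\arctan(4x-1)$ with $x\in[0,1/2]$. On each of them, $(1+(4x-1)^2)^np(\omega)$ is a polynomial in $x$ of degree at most $2n$. Since $d\omega/dx\le8$, Proposition 7 applies with $d=2n$ and $L=\lceil\log_2(16/\delta)\rceil$.

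Dividing by the weight and taking a direct sum gives a map $Z$ on $\Gamma$, of the stated order, whose function cone contains $K_n(\Gamma)$. Let $\mathcal V$ be the span of the pairs $(\pi_n(\omega),Z(\omega))$, $\omega\in\Gamma$. The condition $(p,-Y)\in\mathcal V^\perp$ says that $p=\langle Y,Z\rangle$ on $\Gamma$. This proves the first equality.

The cone $K_n(\Gamma)^*$ is generated by the vectors $\pi_n(\omega)$, $\omega\in\Gamma$, which form a compact set with first coordinate $1$. It is therefore contained in the second set of the theorem. Conversely, if $(c,W)\in\mathcal V$ and $W\succeq0$, then $\langle c,p\rangle=\langle W,Y\rangle\ge0$ for every $p\in K_n(\Gamma)$ with certificate $Y$. ∎

The same duality argument applies to the moment curve, after scaling by $1/(2M)$.

**Corollary.** *Let $d\ge2$, and let $t_1,\dots,t_m$ be any distinct integers in $[0,M]$, with $M\ge1$. The convex hull of the points $(t_k,t_k^2,\dots,t_k^d)$ is a projection of an affine section of the positive semidefinite cone of order $m^{1/4}(d+\ln M)^{O(1)}$.*

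## 3 CONSTRUCTION OF THE REPRESENTATION

This section proves Proposition 7. We may assume that $m\le2^L$. The construction uses an integer $\kappa$ with $2^\kappa\ge8N^3$, whose value is chosen at the end. All constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\kappa$.

### Cells

For $x\in[0,1)$, let $b_v(x)$ be the $v$-th binary digit of $x$, and put
$$k_i(x)=\lfloor2^ix\rfloor,\qquad t_i(x)=x-2^{-i}k_i(x).$$
A *cell* of level $i\in\{0,\dots,L\}$ is a dyadic interval $I=[a_I,a_I+2^{-i})\subset[0,1)$. The letters $i,j$ denote the levels of cells $I,J$. For $v\le i$, the cell of level $v$ containing $I$ is written $I_v$. Define
$$\tau_I(x)=a_I+t_i(x),\qquad u_I(x)=x-\tau_I(x),\qquad \varepsilon_{I,v}(x)=|b_v(x)-b_v(a_I)|,$$
$$H_I=\sum_{v=1}^i\varepsilon_{I,v},\qquad D_I=\sum_{v=1}^i2^{i-v}\varepsilon_{I,v}.$$
The map $\tau_I$ translates every cell of level $i$ onto $I$. Moreover,
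$$u_I=2^{-i}k_i-a_I=\sum_{v=1}^i\pm2^{-v}\varepsilon_{I,v},\tag{2}$$
with signs that do not depend on $x$.

### Normalization

If $X$ has at most $d$ points, their indicator functions suffice. Otherwise the cone of polynomials in Proposition 7 is closed and pointed, so it is enough to treat a generator $p$ of an extreme ray.

Such a $p$ has $d$ roots in $X$, counted with multiplicity. Indeed, let $p_1$ be the factor of $p$ that collects its roots in $X$. If $\deg p_1<d$, then $p\pm\epsilon p_1$ and $p\pm\epsilon xp_1$ are positive on $X$ for small $\epsilon$, which contradicts extremality.

Let $B$ be an odd integer with $dL<B\le N^2$. Translate $X$ and $p$ by $s/(2B)$, where $0\le s<B$ is an integer; the set remains inside $[0,1)$. For a root $z$ and a level $v\ge1$, the $B$ numbers $2^v(z+s/(2B))$ are equally spaced modulo $1$. At most one of them is at distance less than $1/(2B)$ from an integer. Hence some $s$ gives:

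**(A)** Every root is at distance at least $2^{-v}/(2B)$ from $2^{-v}\mathbb Z$, for $1\le v\le L$.

Next consider, at each level $i$, the differences between the values of $k_i$ on distinct cells that contain roots. There are fewer than $d^2L$ such differences in all, and each has fewer than $L$ prime factors. So one of the first $d^2L^2$ odd primes, $P=N^{O(1)}$, satisfies:

**(B)** On distinct cells of level $i$ that contain roots, the values of $k_i$ are distinct modulo $P$.

There are $N^{O(1)}$ pairs $(s,P)$, and we may add the cones obtained for all of them. From now on $s$ and $P$ are fixed, and $X$ denotes the translated set. We construct one cone that contains every $p$ which is positive on $X$, has $d$ roots in $X$, and satisfies (A) and (B).

### Tables

Let $\nu\ge1$ be the least integer with $2^{4\nu}\ge2m$. Then $\nu\le L$ and $2^\nu\le3m^{1/4}$. Put $b_v=0$ for $v\le0$. A *hash function of level $l$* is a map $h=(h_0,\dots,h_{4\nu-1})$ of the form
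$$h_q=b_{l-q}+\sum_{v\in V_q}b_v\pmod 2,\qquad V_q\subset\{1,\dots,l-4\nu\}.$$
It is constant on cells of level $l$.

If the sets $V_q$ are chosen uniformly at random, two distinct cells of level $l$ get the same value with probability at most $2^{-4\nu}$. So, among at most $m$ such cells, some $h$ gives at least half of them a value that no other shares. Repeating this argument splits the cells into $O(L)$ parts, each with a hash function that is injective on it.

**Lemma 8.** *Let $h$ be a hash function of level $l$, and let $\xi:\{0,1\}^{4\nu}\to[0,1]$. There is a function cone of order $O(L2^\nu+L^2)$ that contains, for every cell $I$ of level $l$, the two functions*
$$2D_I(x)\pm\bigl(\xi(h(x))-\xi(h(a_I))\bigr).$$

*Proof.* First let $U(x)$ and $V$ be $r\times r$ matrices of Frobenius norm at most $1$, with $V$ constant. We have
$$2+2\langle U,V\rangle=\|U+V\|^2+(1-\|U\|^2)+(1-\|V\|^2),$$
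$$\|U+V\|^2=\bigl\langle [V^T\ I_r]^T[V^T\ I_r],\ [I_r\ U]^T[I_r\ U]\bigr\rangle .$$
Thus all functions $1+\langle U(x),V\rangle$ lie in a cone of order $2r+2$ that depends only on the map $U$.

Split $h(x)=(\alpha,\beta)$ and $h(a_I)=(\alpha',\beta')$ into halves of $2\nu$ bits. Let $\rho_1(\alpha,\alpha')$ be the sum of the numbers $2^q$ over the positions $q<2\nu$ at which the two hash values differ. Define $\rho_2(\beta,\beta')$ in the same way for $q\ge2\nu$. With one argument fixed, each $\rho_k$ is injective and integer-valued. Since $\sum_{k\ge1}k^{-2}<4$, the vectors
$$c(x)=\left(\frac{\xi(\alpha,\beta)-\xi(\gamma,\beta)}{2\rho_1(\alpha,\gamma)}\right)_\gamma,\qquad c'=\left(\frac{\xi(\alpha',\gamma)-\xi(\alpha',\beta')}{2\rho_2(\gamma,\beta')}\right)_\gamma$$
have norm at most $1$, where $0/0=0$. Let $e_\gamma$ be the unit vectors. Then
$$2(\rho_1+\rho_2)\pm\bigl(\xi(\alpha,\beta)-\xi(\alpha',\beta')\bigr)=2\rho_1\bigl(1\pm\langle c(x),e_{\alpha'}\rangle\bigr)+2\rho_2\bigl(1\pm\langle e_\beta,c'\rangle\bigr).$$
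Regard these vectors as $2^\nu\times2^\nu$ matrices. The first paragraph applies with $U=c(x)$ and with $U=e_\beta$. Also, $\rho_1$ and $\rho_2$ are positive combinations of the $8\nu$ functions $h_q$ and $1-h_q$. The right-hand side therefore lies in a cone of order $O(L2^\nu)$ that does not depend on $I$.

It remains to treat $D_I-\rho_1-\rho_2$. For Boolean functions $f,g$ and bits $f',g'$, the function
$$[f\ne f']+[g\ne g']-[f+g\not\equiv f'+g'\bmod 2]$$
is a positive combination of the four indicators of the values of $(f,g)$. Apply this along the partial sums that define $h_q$. It shows that
$$\varepsilon_{I,l-q}+\sum_{v\in V_q}\varepsilon_{I,v}-[h_q(x)\ne h_q(a_I)]$$
lies in a cone of order $O(L)$ that does not depend on $I$. Multiply by $2^q$ and sum over $q$. The total coefficient of $\varepsilon_{I,v}$ is at most $2^{l-v}$, so $D_I-\rho_1-\rho_2$ lies in a cone of order $O(L^2)$. ∎

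Call the components of $[0,1)\setminus X$ *gaps*. A gap is *inner* if both its ends lie in $X$; at most two gaps are not inner. The *key* of an inner gap is the smallest cell containing both its ends. The key of any other gap is $[0,1)$.

The ends of an inner gap lie in different halves of its key. Hence a cell is the key of at most one inner gap.

On a cell $J$ we use the local coordinate $t=2^jt_j$. A *test* is a pair $(J,f)$ of one of two kinds.

1. The cell $J$ is disjoint from $X$, its parent meets $X$, and $f=-1$. The test belongs to the gap that contains $J$.
2. The cell $J$ has level $L$ and meets $X$. Then $J\cap X$ is an interval, with ends $\alpha\le\beta$ in the local coordinate. We allow $f=t-\alpha$ if a gap meets $J$ on the left of this interval, $f=\beta-t$ if one meets $J$ on the right, and $f=(t-\alpha)(\beta-t)$ if both occur. The test belongs to the right gap if $f=\beta-t$, and to the left gap otherwise.

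In all cases $f(t)\ge0$ on $J\cap X$, and the coefficients of $f$ lie in $[-2,2]$. The key of the gap is written $J^*$ and called the key of the test; it contains $J$.

In a test of the first kind, the parent of $J$ contains an end of the gap. In a test of the second kind, $J$ itself does. So each gap has at most $2L+3$ tests.

Consequently, the tests can be split into $N^{O(1)}$ *groups* with the following properties. Within a group, the cells have a common level, the keys have a common level and are distinct, and some hash function $h$ of that level is injective on the keys.

For each group, form a table that assigns a test to every value of $h$. We take the test whose key has that value if there is one, and an arbitrary test of the group otherwise. Let $(\hat J_x,\hat f_x)$ be the test assigned to $h(x)$. Since $|\hat f_x|\le6$ on $[0,1]$, and $H_{\hat J_x}(x)\ge1$ for $x\notin\hat J_x$, we have
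$$\Phi(x):=\hat f_x(t(x))+6H_{\hat J_x}(x)\ge0,\qquad x\in X.\tag{3}$$

Write each of the three coefficients of $\hat f_x$ as
$$-2+4\Bigl(\sum_{q=1}^L2^{-q}\xi_q+2^{-L}\xi_*\Bigr),\qquad \xi_q\in\{0,1\},\quad\xi_*\in[0,1].\tag{4}$$
The numbers $\xi_q$ and the digits of $a_{\hat J_x}$ are the *binary entries* of the table. There are at most $4L$ of them. The three numbers $\xi_*$ are its *real entries*. Every entry is a function of $h(x)$.

### The cone

Let $\mathcal D$ be the sum of the constants, the functions $\Phi$ of all groups, and the cones of Lemma 8 for all entries of all tables. Its order is $m^{1/4}N^{O(1)}$.

Let $\mathcal C_0$ be a function cone containing the following *elementary* functions:

- the indicators of the residue classes of $k_i$ modulo $4^\kappa P$, for $0\le i\le L$;
- $g(k_i)$, where $\deg g\le d$ and $g\ge0$ on $\mathbb R$;
- $g(t_j)$ and $g(t_j-t_i)$ for $j\le i\le L$, where $\deg g\le d$ and $g\ge0$ on $[0,2^{-j}]$;
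- $\xi(h(x))$ and $1-\xi(h(x))$, for every binary entry $\xi$ of every table.

Sums of these are also called elementary. This includes $1$, $\varepsilon_{I,v}$ and $1-\varepsilon_{I,v}$. By Theorem 5, we can take $\mathcal C_0$ of order $4^\kappa N^{O(1)}$. Our cone is
$$\mathcal C=\mathcal C_0^{10}\,\mathcal D.$$
It does not depend on $p$. We write $f\le_c g$ when the restriction of $g-f$ to $X$ belongs to $\mathcal C$.

Such relations can be added freely. We shall also multiply them by elementary functions, and use the rule
$$\pm f\le_c g,\quad\pm\phi\le_c1\quad\Longrightarrow\quad\pm f\phi\le_c g.\tag{5}$$
It comes from the identity $2(g-f\phi)=(g+f)(1-\phi)+(g-f)(1+\phi)$.

These multiplications stay within $\mathcal C$. Indeed, the certificates of Lemma 9 use at most two elementary factors per term, and those of Lemma 13 use at most four. Later steps add at most three more. No term has more than one factor from $\mathcal D$.

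**Lemma 9.** *For each test $(J,f)$ there are at most $4L$ indicator functions $\theta$, with $\theta$ and $1-\theta$ elementary, such that their sum $\Theta$ satisfies*
$$f(2^jt_j)\ge_c-30(H_J+\Theta),\qquad\text{and}\qquad\theta\le_c2D_{J^*}\ \text{ for each }\theta .$$

*Proof.* In the table of the group, the value $h(a_J)=h(a_{J^*})$ is assigned the test $(J,f)$ itself. For each binary entry $\xi$, put $\theta=|\xi(h(x))-\xi(h(a_J))|$. The sign inside the absolute value does not depend on $x$, so Lemma 8 gives $\theta\le_c2D_{J^*}$.

The triangle inequality, applied to each digit, gives $H_{\hat J_x}\le_cH_J+\Theta$. Apply Lemma 8 to the real entries, and note that $2^{-L}D_{J^*}\le_cH_J$. By (4), the coefficients of $t^k$ then satisfy
$$\pm(\hat f_{x,k}-f_k)\le_c4\Theta+8H_J,\qquad k=0,1,2.$$
Using (5) with $\phi=t^k$, and then (3), we obtain
$$f(t)\ge_c\Phi-6H_{\hat J_x}-12\Theta-24H_J\ge_c-30(H_J+\Theta).\qquad∎$$

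### Weights

We now fix $p$. For any cell $I$, let $\lambda_I=\max_{\bar I}|p|$. Let $\mu_l(x)$ be the value of $\lambda$ on the cell of level $l$ that contains $x$. It is nonincreasing in $l$.

Let $\mathcal T$ be the tree consisting of $[0,1)$ and the two children of every cell of level less than $L$ that contains a root. It has at most $2dL+1$ cells. A leaf is *free* if it contains no root, and *terminal* otherwise. Terminal leaves have level $L$. A cell is *double* if it contains two distinct roots.

**Lemma 10.** *Let $g$ be a real polynomial with only real roots, and let $y\in\mathbb R$ satisfy $g(y)\ne0$. There is a real polynomial $Q$ with only real roots such that $Q(0)=1$, $\deg Q\le\frac12\deg g$, and*
$$|Q(\zeta)|^2\le\frac{|\zeta|}{|\operatorname{Im}\zeta|}\left|\frac{g(y+\zeta)}{g(y)}\right|,\qquad\zeta\notin\mathbb R.$$

*Proof.* Write $g(y+\zeta)/g(y)=\prod(1-\sigma\zeta)$ with real numbers $\sigma\ne0$. List those of one sign as $\sigma_1,\sigma_2,\dots$ in order of decreasing absolute value, and append $0$ if their number is odd. Put the factors $1-\sigma_{2k}\zeta$ into $Q$. Do the same for the other sign.

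With $\varphi(\sigma)=\ln|1-\sigma\zeta|$, the logarithm of $|Q(\zeta)^2g(y)/g(y+\zeta)|$ is the sum of $\varphi(\sigma_{2k})-\varphi(\sigma_{2k-1})$ over both lists. The intervals between paired numbers have disjoint interiors. So the sum is at most the total decrease of $\varphi$ as $\sigma$ moves from $0$ to $+\infty$ and from $0$ to $-\infty$.

Now $|1-\sigma\zeta|^2$ is a convex quadratic in $\sigma$, equal to $1$ at $0$, with minimum $|\operatorname{Im}\zeta|^2/|\zeta|^2$. The total decrease is therefore $\ln(|\zeta|/|\operatorname{Im}\zeta|)$. ∎

For $I\in\mathcal T$, choose $y\in\bar I$ with $|p(y)|=\lambda_I$. If $I$ is double, choose distinct roots $z_1,z_2\in I$ and put $g=p/((x-z_1)(x-z_2))$. Otherwise choose a root $z_1$ in $I$ or in its parent, and put $g=p/(x-z_1)$. Let $Q_I$ be the polynomial given by Lemma 10.

**Lemma 11.** *Let $I\in\mathcal T$, $a\in\bar I$ and $x\in[0,1)$. If $l\ge0$ and $2^{i-l}\ge2d^2$, then*
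$$\lambda_IQ_I(x-a)^2\le81\,d^2\,2^{l-i}\mu_l(x).$$
*If $I$ is double, the right-hand side may be multiplied by $\min\{d^22^{l-i},\,2^{1-i}/|x-z_2|\}$.*

*Proof.* Put $\rho=2^{-l}/d^2\ge2^{1-i}$, $\zeta=x-a+\sqrt{-1}\,\rho$ and $z=y+\zeta$. Then $|z-x|\le3\rho/2$, so (1) gives $|p(z)|\le e^3\mu_l(x)$. Since $Q_I$ has only real roots, $|Q_I(x-a)|\le|Q_I(\zeta)|$. By Lemma 10,
$$\lambda_IQ_I(x-a)^2\le e^3\mu_l(x)\,\frac{|z-y|}{\rho}\prod_k\frac{|y-z_k|}{|z-z_k|}.$$
We have $|y-z_1|\le2^{1-i}\le\rho\le|z-z_1|$, and hence $|z-y|\le2|z-z_1|$. Therefore
$$\frac{|z-y|}{\rho}\,\frac{|y-z_1|}{|z-z_1|}\le4d^22^{l-i},$$
and $4e^3<81$. For a double cell, use also $|y-z_2|\le2^{-i}$ and $|z-z_2|\ge\max\{\rho,|x-z_2|/2\}$. ∎

Let $J\in\mathcal T$ have parent $I$ and level $j>2\kappa$. For $1\le v\le j-2\kappa$, define polynomials of degree at most $d$ by
$$R_J(u)=\frac{Q_I(u)-Q_J(u)}{u},\qquad w_{J,v}=\lambda_J\bigl[4^{-v}R_J^2+(Q_I+Q_J)^2+c_{J,v}Q_J^2\bigr].$$
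Here $c_{J,v}=2^{j-v}$ if $J$ is double, and $c_{J,v}=1$ otherwise.

**Lemma 12.** *There is a number $\eta=N^{O(1)}2^{-\kappa}$, independent of $p$, such that*
$$w_{J,v}(x-a_J)\le\begin{cases}\eta\,\mu_v(x),&x\in J_v,\\ \eta\,\mu_{j-\kappa}(x),&x\in[0,1)\setminus J_v.\end{cases}$$

*Proof.* Apply Lemma 11 to $I$ and to $J$, with $l=j-\kappa$ and $a=a_J$. Since $\lambda_J\le\lambda_I$, both $Q=Q_I$ and $Q=Q_J$ satisfy
$$\lambda_JQ(x-a_J)^2\le\eta_0\,\mu_{j-\kappa}(x)\le\eta_0\,\mu_v(x),\qquad\eta_0=162d^22^{-\kappa}.$$
This bounds the second term of $w_{J,v}$, and also the third when $J$ is not double.

Let $x\in J_v$. The function $\mu_v$ is constant on $J_v$. The mean value theorem and Theorem 6 on $J_v$ give
$$\lambda_J4^{-v}R_J(x-a_J)^2\le16d^4\eta_0\,\mu_v(x).$$
If $J$ is double, Lemma 11 with $l=v$ bounds the third term by $81d^42^{v-j}\mu_v(x)\le81d^44^{-\kappa}\mu_v(x)$.

Let $x\notin J_v$. By (A), every root in $I\subset J_v$ is at distance at least $2^{-v}/(2B)$ from $x$. There is such a root, and it is within $2^{1-j}\le2^{-v}/(4B)$ of $a_J$. Hence $|x-a_J|\ge2^{-v}/(4B)$, and
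$$\lambda_J4^{-v}R_J(x-a_J)^2\le64B^2\eta_0\,\mu_{j-\kappa}(x).$$
If $J$ is double, the additional factor in Lemma 11 is at most $4B2^{v-j}$. So the third term is at most $4B\eta_0\mu_{j-\kappa}(x)$. ∎

### Certificate

For $I\in\mathcal T$, let $S_I$ be the indicator of the condition $k_i(x)\equiv k_i(a_I)\pmod{4^\kappa P}$, and put
$$\Omega_I=S_I\,Q_I(u_I)^2 .$$
Where $S_I=1$, we have $\varepsilon_{I,v}=0$ for all $v>i-2\kappa$. If $i\le2\kappa$, then $\Omega_I$ is the indicator of $I$. In particular, $\Omega_{[0,1)}=1$.

Define
$$E_{J,v}=S_J\,\varepsilon_{J,v}\,w_{J,v}(u_J),\qquad E_J=\sum_{v=1}^{j-2\kappa}E_{J,v},$$
$$E=\sum_{J\in\mathcal T}E_J,\qquad G=\sum_{J\text{ free}}\Omega_J\,|p\circ\tau_J|.$$
Empty sums are zero. The sum $E$ has at most $T=2N^3$ terms $E_{J,v}$. All these functions are $\ge_c0$, since $|p|$ is a polynomial on each free leaf. From the definitions,
$$\lambda_J\Omega_JH_J\le_cE_J,\qquad\text{and}\qquad\lambda_J\Omega_JD_J\le_cE_J\ \text{ if $J$ is double}.\tag{6}$$

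For $J\in\mathcal T$ with parent $I$, put
$$\chi_J=1-\varepsilon_{J,j},\qquad\partial_J=\chi_J\Omega_I-\Omega_J .$$

**Lemma 13.** $\pm\lambda_J\partial_J\le_cE_J$.

*Proof.* If $j\le2\kappa$, then $\partial_J=0$. Otherwise put $\varepsilon=\varepsilon_{J,j-2\kappa}$.

Where $S_J=1$, we have $k_j(x)-k_j(a_J)=4^\kappa Pq$ for an integer $q$, and $u_I=u_J$. There, $S_I=1$ exactly when $q$ is even. As $P$ is odd, this happens exactly when $\varepsilon=0$. Also, $\chi_JS_I$ vanishes wherever $S_J$ does. Thus $\chi_JS_I=S_J(1-\varepsilon)$. Evaluating all polynomials at $u_J$, we get
$$\partial_J=S_J(1-\varepsilon)\,u_JR_J(Q_I+Q_J)-S_J\,\varepsilon\,Q_J^2 .$$

Expand the factor $u_J$ by (2); only the terms with $v\le j-2\kappa$ survive. For each such $v$, the polynomials
$$4^{-v}R_J^2+(Q_I+Q_J)^2\pm2^{-v}R_J(Q_I+Q_J)$$
are positive on $\mathbb R$. So the first part of $\pm\lambda_J\partial_J$ is dominated by the first two terms of the $w_{J,v}$. The second part is dominated by the third term of $w_{J,j-2\kappa}$. ∎

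For any function $F$ on $[0,1)$, we have $F\circ\tau_I=\sum_J\chi_J\,F\circ\tau_J$, summed over the two children of $I$. Let $\mathcal T'\subset\mathcal T$ be a subtree that contains the parent and the sibling of each of its cells other than $[0,1)$. Telescoping over $\mathcal T'$ gives
$$F=\sum_{J\text{ leaf of }\mathcal T'}\Omega_J\,F\circ\tau_J+\sum_{J\in\mathcal T',\ j\ge1}\partial_J\,F\circ\tau_J .\tag{7}$$
We first apply this expansion to the error terms themselves.

**Lemma 14.** *If $T\eta\le1/2$, then $E\le_c4T\eta\,G$.*

*Proof.* Fix a term $E_{I,v}=\sigma F$, where $\sigma=S_I\varepsilon_{I,v}$ and $F=w_{I,v}(u_I)$. Put $l=i-2\kappa$. Let $\mathcal T'$ consist of the cells of $\mathcal T$ of level at most $l$ that are not strictly contained in $I_v$. We multiply (7) by $\sigma$ and bound the resulting terms.

For every cell $J$ of level $j\le i$, we have
$$F\circ\tau_J=w_{I,v}(a_J+t_j-t_i-a_I).$$
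Hence a bound $w_{I,v}(x-a_I)\le\lambda$ for all $x\in J$ implies $\pm F\circ\tau_J\le_c\lambda$.

A cell $J\in\mathcal T'$ either contains $I_v$ or is disjoint from it. In both cases Lemma 12 gives this bound with $\lambda=\eta\lambda_J$. By Lemma 13 and (5), the second sum of (7), multiplied by $\sigma$, is $\le_c\eta E$.

There are three kinds of leaves in $\mathcal T'$.

*The leaf $I_v$.* The function $\Omega_{I_v}$ vanishes where $\varepsilon_{I,v}=1$. So $\sigma\Omega_{I_v}=0$.

*A leaf $J$ of level $l$, disjoint from $I_v$, that contains a root.* The cell $I_l$ also contains a root, and it is different from $J$. Where $S_I=1$, we have $k_l\equiv k_l(a_I)\pmod P$. Where $S_J=1$, we have $k_l\equiv k_l(a_J)\pmod P$. By (B), $\sigma\Omega_J=0$.

*A free leaf $J$, disjoint from $I_v$.* Split $J$ into cells $J'$ of level $j+\kappa\le i-\kappa$. By (A), $|p'/p|\le2dB2^j$ on $J$. Since $2^\kappa\ge8N^3$, it follows that $\lambda_{J'}\le2|p|$ on $J'$. Lemma 12 then gives
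$$F\circ\tau_{J'}\le_c\eta\lambda_{J'}\le_c2\eta\,|p\circ\tau_{J'}|.$$
The indicator of the condition $\tau_J(x)\in J'$ is elementary, and $\tau_J=\tau_{J'}$ where it holds. Multiplying by these indicators and summing over $J'$ gives $F\circ\tau_J\le_c2\eta|p\circ\tau_J|$. Therefore
$$\sigma\Omega_J\,F\circ\tau_J\le_c2\eta\,\Omega_J|p\circ\tau_J| .$$

We have proved $E_{I,v}\le_c\eta(2G+E)$. Summing over all terms gives $(1-T\eta)E\le_c2T\eta G$, and the lemma follows. ∎

**Lemma 15.** *There is a number $M=N^{O(1)}$ with $M\ge1$, independent of $p$ and $\kappa$, such that $p\ge_cG-ME$.*

*Proof.* Apply (7) with $F=p$ and $\mathcal T'=\mathcal T$. Since $\pm p\circ\tau_J\le_c\lambda_J$, Lemma 13 and (5) show that the second sum is $\ge_c-E$.

A free leaf on which $p>0$ contributes its term of $G$. A terminal leaf on which $p\ge0$ contributes a term that is $\ge_c0$. For every other leaf $J$, we claim that
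$$\Omega_J\,p\circ\tau_J\ge_c-120\,d^4(12L+1)\,E.\tag{8}$$
This suffices, because there are $O(dL)$ leaves, and $p-|p|=2p$ on a free leaf where $p$ is negative.

We first show that $p\circ\tau_J=f(t)g(t)$, where $(J,f)$ is a test, $p$ is negative on the gap of this test, and $0\le g\le4d^4\lambda_J$ on $[0,1]$. All roots of $p$ lie in $X$, so $p$ has constant sign on each gap.

If $J$ is free, it is disjoint from $X$, while its parent contains a root. We take $f=-1$.

If $J$ is terminal, let $f$ have one linear factor for each gap that meets $J$ and on which $p<0$. The polynomial $p$ vanishes at the corresponding ends of $J\cap X$. If two such ends coincide, the root has even multiplicity. Thus $f$ divides $p\circ\tau_J$, and the quotient is positive on $[0,1]$. By the mean value theorem and Theorem 6, each of the at most two divisions multiplies the maximum by at most $2d^2$.

Multiplying the first inequality of Lemma 9 by $\Omega_Jg$ now gives
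$$\Omega_J\,p\circ\tau_J\ge_c-120\,d^4\lambda_J\Omega_J(H_J+\Theta).\tag{9}$$
By (6), $\lambda_J\Omega_JH_J\le_cE$.

Let $\theta$ be one of the indicators in $\Theta$. The cells on the path from $J^*$ down to $J$ all belong to $\mathcal T$. For a cell $I'\ne J^*$ on this path, with parent $I$, Lemma 13 and (5) give
$$\Omega_{I'}\theta=\chi_{I'}\Omega_I\theta-\partial_{I'}\theta\le_c\Omega_I\theta+E_{I'}/\lambda_{I'}.$$
Add these relations. Since $\lambda_J\le\lambda_{I'}\le\lambda_{J^*}$, the second inequality of Lemma 9 yields
$$\lambda_J\Omega_J\theta\le_c2\lambda_{J^*}\Omega_{J^*}D_{J^*}+E.$$

If $J^*=[0,1)$, then $D_{J^*}=0$. Otherwise the gap is inner. As $p$ is negative on it, both its ends are roots, so $J^*$ is double and (6) applies. In both cases $\lambda_J\Omega_J\theta\le_c3E$. There are at most $4L$ indicators $\theta$, so (9) implies (8). ∎

*Proof of Proposition 7.* Choose the least $\kappa$ such that $2^\kappa\ge8N^3$ and $4TM\eta\le1$. Then $2^\kappa=N^{O(1)}$, so $\mathcal C$ has order $m^{1/4}N^{O(1)}$. By Lemmas 14 and 15,
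$$p\ge_cG-ME\ge_c(1-4TM\eta)\,G\ge_c0 .$$
Thus $p\in\mathcal C$. Adding the cones for all pairs $(s,P)$ completes the proof. ∎

## 4 LOWER BOUND

*Proof of Theorem 3.* Let $\mathcal L$ be a representation of order $r$, and let $\alpha$ be an endpoint of an arc of positive length. For $0\le k\le2n+1$, let $F_k$ be the set of $p\in K_n(\Gamma)$ that vanish to order at least $k$ at $\alpha$.

Every exact order $k\le2n$ occurs. To see this, take a power of $1-\cos(\omega-\alpha)$. For odd $k$, multiply it by a trigonometric polynomial of degree one that is negative exactly on the gap adjacent to $\alpha$.

Let $U_k$ be the sum of the ranges of all $Y\succeq0$ with $(p,Y)\in\mathcal L$ for some $p\in F_k$. Suppose that $U_k=U_{k+1}$. By adding certificates, we find $p'\in F_{k+1}$ with a certificate $Y'$ of range $U_k$. Take $p\in F_k\setminus F_{k+1}$, with certificate $Y$. Then $Y'-\epsilon Y\succeq0$ for small $\epsilon>0$, so $p'-\epsilon p\in K_n(\Gamma)$. But this polynomial is negative on the arc near $\alpha$. Hence the spaces $U_k$ decrease strictly, and $r\ge2n+1\ge3$.

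Setting the higher coefficients of $p$ to zero turns $\mathcal L$ into a representation of $K_1(\Gamma)$. This is a subspace of a space of dimension $3+r(r+1)/2\le r^2$. Such subspaces form a semialgebraic set of dimension at most $r^4/4$.

The cone $K_1(\Gamma)$ determines $\Gamma$, because each point of a gap is separated from $\Gamma$ by a polynomial of degree one. By the Tarski–Seidenberg theorem, the endpoints of $\Gamma$ depend semialgebraically on the subspace. A semialgebraic map does not increase dimension [1]. Therefore the endpoint vectors that admit order $r$ form a set of dimension at most $r^4/4$. If $r<(8m)^{1/4}$, this is less than $2m$, and the set has measure zero. ∎

## 5 FILTER DESIGN

### Description

Write the squared magnitude of a rational filter of degree $n$ as $p_1/p_2$, where $p_1$ and $p_2$ are positive trigonometric polynomials. Let $\Gamma_p$ be the union of the passbands and $\Gamma_s$ the union of the stopbands. We ask that $p_1/p_2\ge\alpha_1$ on $\Gamma_p$, that $p_1/p_2\le\alpha_0$ on $\Gamma_s$, and that $p_1/p_2\le\alpha_2$ everywhere. The positive levels $\alpha_0,\alpha_1,\alpha_2$ are fixed.

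### Formulation

We clear denominators, as is done in [8] for a lowpass filter, and normalize the constant coefficient of $p_2$ to $1$. The constraints become
$$p_1\in K_n(\Delta),\qquad\alpha_2p_2-p_1\in K_n(\Delta),$$
$$p_1-\alpha_1p_2\in K_n(\Gamma_p),\qquad\alpha_0p_2-p_1\in K_n(\Gamma_s).$$
The first two have representations of order $O(n)$ [15], and Theorem 2 applies to the other two.

**Corollary.** *Suppose that there are $m$ bands in all, separated by transition intervals of length at least $\delta\in(0,1]$. Then the constraints above are equivalent to a semidefinite feasibility problem of order $m^{1/4}(n+1+\ln(1/\delta))^{O(1)}$.*

### Discussion

Theorem 2 bounds the order of an exact representation with real coefficients. We make no claim about running time or numerical conditioning. We have not tried to optimize the exponent $C$, and the representations of [8, 16] remain smaller when there are few bands.

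Theorems 2 and 3 determine the exponent of $m$. They leave open the best joint dependence on $n$ and $m$, and whether the dependence on $\ln(1/\delta)$ can be removed while keeping a bound polynomial in $n$.
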